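\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{\bfseries Stopping Spikes at Resistance Levels\\ in Multi-Factor Liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

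\begin{document}
\maketitle

\begin{abstract}
We study the liquidation of an asset whose price receives a downward
local-time push at a resistance level and depends on further random factors.
With constant coefficients, the regime in which the holder sells at and above
resistance borders directly on the regime of holding through it. We show that
factor noise separates the two. Take smooth, non-degenerate Feller dynamics
with any number of factors, under a moment condition on the pay-off. For almost
every admissible discount rate, if selling at the level is optimal on an open
set of factor values but not for all of them, then the stopping region has a
spike: on an open set of factor values the holder sells exactly at the level
and waits on both sides of it. The same holds for every non-negative discount
rate and almost every finite maturity, and at concave kinks of the pay-off.
When the only factor is an independent Brownian motion of volatility
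$\varepsilon$, moving the strength of resistance monotonically through its
critical value, the perpetual problem has a spike for every $\varepsilon>0$.
It comes with a second continuation band above resistance, and its length is
$\exp(-(c+o(1))/\varepsilon)$ with $c$ in closed form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Chartists use a resistance level in two ways. They take profit when the price
rises to it. If the price has broken through, they keep the position and sell
should it fall back to the level. The first rule makes the level an exit from
below, the second an exit from above.

Maeda \cite{Maeda} derived the first rule from a model in which a geometric
Brownian motion is pushed by local time, upward at a support level $L$ and
downward at a resistance level $H>L$. The holder waits on one band around $L$.
If that band reaches $H$, it ends exactly there when resistance is strong
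(regime~C) and straddles $H$ when resistance is weak (regime~B). The two
regimes meet at a single critical strength, and the selling threshold leaves
$H$ at non-zero speed \cite[Theorem~4.3, Proposition~4.6]{Maeda}. The second
rule does not occur. Models in which a level changes its role, such as
\cite{HJLM}, write the change into the dynamics by means of a flag. The entry
problem \cite{MaedaEntry} and the general theory of stopping at skew points
\cite{AS,ZRLB} are, like \cite{Maeda}, one-dimensional.

Drift, volatility and the depth of the order book are not constant. This paper
asks whether the geometry found in \cite{Maeda} survives when they diffuse. In
general it does not. Between regimes C and B there opens a regime~D, in which
$H$ is an isolated selling price. The level is then a profit target from below
and a stop-loss from above, although the push at $H$ never changes sign. In the
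space of price and factors, the stopping region has a spike lying in the level.

Our main result, Theorem~\ref{thm:main}, establishes this for almost every
discount rate, in any smooth non-degenerate model satisfying
Assumption~\ref{ass:main} in which both selling at $H$ and holding at $H$ occur
on open sets of factor values. The number of factors and their correlation with
the price are arbitrary, and no monotonicity is assumed.
Theorem~\ref{thm:finite} gives the same conclusion for every non-negative
discount rate and almost every finite maturity. For the model of \cite{Maeda}
with a strength of resistance driven monotonically by a Brownian factor, we
remove the exceptional rates, determine the order of the regimes
(Theorem~\ref{thm:diagram}), and compute the exponential rate at which the
spike shrinks as the factor slows down (Theorem~\ref{thm:slow}).

Spikes are known in particular problems. Detemple, Feng and Tian \cite{DFT}
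found one along the diagonal for the American call on the minimum of two
log-normal assets. De Angelis \cite{DeA}, whose term we adopt, gave sufficient
conditions for one in one-dimensional problems with finite horizon. What is new
here is that noise along the level forces a spike, even when the problem with
frozen factors has none for any value of the factors.

Analytically, we meet an obstacle problem in which the constraint acts on a
half-space only. That problem also describes Coulomb gases confined by a wall
\cite{ASZ,FIT}; we know of no earlier result separating the ends of the thick
and thin parts of its contact set. Three ideas are borrowed. Removing bad
points by varying a monotone parameter goes back to Monneau \cite{Monneau} and
is central in \cite{FRS,FR}. Following the coefficient of a harmonic quadratic
across scales is used, for another equation, in \cite{ASW}. The second
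continuation band rests on the half-space classification of Shahgholian and
Uraltseva \cite{SU}.

\subsection{Why the spike appears}

The following heuristic is not used in the proofs. Measure the factor by a
variable $\xi$ in which the noise is isotropic. Suppose that the selling
threshold left the level at $\xi=0$ with slope $\theta$, as it does in
\cite{Maeda}. The premium for waiting at the level would then be proportional
to $\theta^2(\xi^+)^2$. The harmonic extension of $(\xi^+)^2$ contains a
logarithmic term, which steepens the threshold at smaller scales. At scale
$\rho$ one finds
\[
\frac{d\theta}{d\log(1/\rho)}\approx\frac{\theta^2}{\pi\kappa},
\]
where $\kappa$ is the permeability of the level. This equation blows up at
$\rho\approx e^{-\pi\kappa/\theta}$. At that scale the boundary turns over and
leaves a spike behind.

\subsection{Outline}

Section~\ref{sec:model} describes the model and defines the regimes.
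Section~\ref{sec:local} analyses the problem near a point of the level; its
main result is Lemma~\ref{lem:key}. Section~\ref{sec:main} contains the general
theorems. Section~\ref{sec:fluct} treats resistance of fluctuating strength,
and Section~\ref{sec:concl} concludes. The two longest proofs are in
Appendix~\ref{app:proofs}.

\section{The model}
\label{sec:model}

\subsection{Multi-factor skew dynamics}

Let $X=\log(S/H)$, let $Y$ be a vector of $d\ge1$ factors, and put $Z=(X,Y)$.
We write $z=(x,y)$, $x^\pm=\max(\pm x,0)$, and $\Pi=\{x=0\}$ for the level. The
state solves
\begin{equation}
dZ_t=b(Z_t)\,dt+\Sigma(Z_t)\,dW_t+e_0\sum_{j=0}^{n}\beta_j(Y_t)\,d\ell^{x_j}_t(X).
\label{eq:SDE}
\end{equation}
Here $W$ is a $(d+1)$-dimensional Brownian motion, $e_0$ is the unit vector in
the $x$-direction, $\ell$ is symmetric local time, and $x_0=0,x_1,\dots,x_n$
are distinct. Let $\Lop=\frac12\operatorname{tr}(\Sigma\Sigma^{\!\top}D^2)+b\cdot\nabla$.
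As in \cite{Maeda}, the \emph{permeability} of the level is
$\kappa=(1+\beta_0)/(1-\beta_0)$.

A \emph{test function} is a continuous function that is smooth up to $\Pi$ from
each side. For such a function put
\[
J\phi(y):=\kappa(y)\,\phi_x(0+,y)-\phi_x(0-,y).
\]
Since $\phi=\phi_1+x^+\phi_2$ with $\phi_1,\phi_2$ smooth, the It\^o--Tanaka
formula gives, near $\Pi$,
\begin{equation}
d\bigl(e^{-rt}\phi(Z_t)\bigr)
=e^{-rt}\Bigl[(\Lop-r)\phi\,dt+\tfrac12(1-\beta_0)J\phi\,d\ell^0_t\Bigr]+dN_t
\label{eq:ito}
\end{equation}
with $N$ a local martingale.

\paragraph{Terminology.} For a continuous $u$ we read $Ju\le0$ in the viscosity
sense: $J\phi\le0$ at each point of $\Pi$ where $u-\phi$ has a local minimum.
Likewise $Ju\ge0$ refers to local maxima. Suppose that $u-\phi$ has a local
minimum at $(0,y_0)$ and $J\phi(y_0)>0$. Replace $\phi$ by
\[
\phi-\delta|x|+Mx^2-|y-y_0|^2,
\]
with $\delta$ small and $M$ large. On a small ball the minimum is then strict,
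$J\phi$ is still positive, and $(\Lop-r)\phi$ is as large as we wish off $\Pi$.
We call this \emph{sharpening}; there is a symmetric version for maxima.

\subsection{The stopping problem}

Let $g\ge0$ be a continuous pay-off and $O\subset\R^d$ a connected open set.

\begin{assumption}
\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(i)] The coefficients $b,\Sigma,\beta_j$ are smooth, $\Sigma$ is
invertible, and $|\beta_j|<1$.
\item[(ii)] The laws $\Prob_z$ are non-explosive weak solutions of
\eqref{eq:SDE}, form a strong Markov family, and are weakly continuous in $z$.
\item[(iii)] For some $r_0\ge0$ and $\bar p>1$, the function
$\E_z\bigl[\sup_t(e^{-r_0t}g(Z_t))^{\bar p}\bigr]$ is locally bounded.
\item[(iv)] Near $\{0\}\times O$, $g$ is a positive test function, and
$\gamma:=-Jg>0$ on $O$.
\end{enumerate}
\end{assumption}

For liquidation, $g=He^x$ and $\gamma=(1-\kappa)H$, so (iv) says that
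$\beta_0<0$: the level is a resistance. If instead $\beta_0=0$, then (iv) says
that the pay-off has a concave kink, as the call on a minimum does.

The perpetual value function, for $r>r_0$, is
\[
v_r(z):=\sup_\tau\E_z\bigl[e^{-r\tau}g(Z_\tau)\bigr].
\]
For a fixed $r\ge0$, we write $v(z,T)$ for the same supremum over $\tau\le T$.

\begin{lemma}[Transmission]
\label{lem:value}
Both value functions are continuous. Near $\{0\}\times O$, the function $v=v_r$
is in $W^{2,p}_{\rm loc}$ off $\Pi$ for every $p<\infty$, and
\[
(\Lop-r)v=\mathbf 1_{\{v=g\}}(\Lop-r)g\ \text{ a.e.},\qquad
Jv\le0\ \text{ on }\Pi,\qquad Jv\ge0\ \text{ on }\Pi\cap\{v>g\}.
\]
\end{lemma}

\begin{proof}
With finitely many exercise dates the value is continuous, by backward
induction, weak continuity and uniform integrability. Tightness of $\Prob_z$
for $z$ in compact sets, together with (iii), makes these values converge
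locally uniformly as the grid is refined and extended. It also gives continuity
in $T$.

By the general theory \cite[Chapter~1]{PS}, the discounted value is a
supermartingale, and a martingale until $Z$ enters $\{v=g\}$. On a ball that
meets no skew level, $v$ therefore solves the classical obstacle problem with a
smooth obstacle \cite{BL}, which gives the equation. If either condition on
$\Pi$ failed, we could sharpen the test function and apply \eqref{eq:ito} up to
the exit from a small ball. This would contradict the supermartingale or the
martingale property.
\end{proof}

Let $w=v-g$ be the premium for waiting. Its slopes on the two sides of the
level are
\[
p^\pm(y):=\liminf_{(x,y')\to(0,y),\ \pm x>0}\frac{w(x,y')}{|x|}\in[0,\infty].
\]

\begin{definition}[The regimes]
\label{def:regimes}
Partition $O$ into
\[
\cB=\{w(0,y)>0\},\qquad
\cC=\{\min(p^+,p^-)=0\},\qquad
\cD=\{w(0,y)=0,\ p^+>0,\ p^->0\}.
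\]
The same notation is used with $w=v(\cdot,T)-g$.
\end{definition}

On $\cB$ the holder waits at $H$. The set $\cC$ is relatively closed, since
$p^\pm$ are lower semicontinuous. It contains every $y$ for which $(0,y)$ is a
limit of stopping points off the level, and so covers all the ways of selling
at $H$ in regimes A and C of \cite{Maeda}. The set $\cD$ is the \emph{spike}.
For $y\in\cD$ the point $(0,y)$ is a stopping point, and every nearby point off
$\Pi$ is a continuation point.

\section{Local analysis at the level}
\label{sec:local}

In this section $A=a_{ij}\partial_{ij}+b_i\partial_i-r$, with $r\ge0$, is
uniformly elliptic with smooth coefficients. Its \emph{bounds} are the
ellipticity constant, the $C^1$ norms of the coefficients, and the $C^2$ norms
of $\kappa$ and $1/\kappa$. We write $B_\rho$ for the ball about the origin and
$B_\rho^\pm=B_\rho\cap\{\pm x>0\}$. We use the $W^{2,p}$ estimates, the maximum
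principle for strong solutions and Hopf's lemma \cite{GT}. We also use the weak
Harnack inequality, local maximum principle and H\"older estimate for viscosity
solutions of Pucci's extremal inequalities \cite{CC,Koike}.

\begin{definition}
\label{def:edge}
An \emph{edge solution} is a continuous function $u$, in $W^{2,p}_{\rm loc}$
off $\Pi$ for all $p<\infty$, such that for some constant $K$
\[
|Au|\le K\ \text{ a.e.},\qquad u\ge0\ \text{ on }\{x\ge0\},\qquad
Ju\le0\ \text{ on }\Pi,\qquad Ju\ge0\ \text{ on }\Pi\cap\{u>0\}.
\]
\end{definition}

Since $J(g+\gamma x^-)=0$, Lemma~\ref{lem:value} shows that
\begin{equation}
u:=w-\gamma(y)\,x^-
\label{eq:u}
\end{equation}
is an edge solution for $A=\Lop-r$ near each point of $\{0\}\times O$.

\subsection{Barriers and compactness}

For $z_0=(0,y_0)$ and $\rho\le1$ let
$\psi=C_1\bigl[1-\bigl((1+|x|/\rho)^2+|y-y_0|^2/\rho^2\bigr)^{-M}\bigr]$. If
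$M$ and then $C_1$ are large, depending only on the bounds, then on
$B_\rho(z_0)$
\begin{equation}
\psi(z_0)=0\le\psi,\qquad \psi\ge1\text{ on the sphere},\qquad
A\psi\le-\rho^{-2}\text{ off }\Pi,\qquad |\nabla\psi|\le C/\rho .
\label{eq:psi}
\end{equation}

\begin{lemma}[Barriers]
\label{lem:barrier}
Let $u$ be an edge solution in $B_\rho$, with $\rho\le1$, and let $p,m\ge0$.
Put $\omega=C\bigl(m/\rho+(K+p)\rho\bigr)$, where $C$ depends only on the
bounds.
\begin{enumerate}
\item[(i)] If $u\ge p|x|-m$ on $B_\rho^\pm$, then $u\ge(p-\omega)|x|$ on
$B^\pm_{\rho/2}$. This uses only $|Au|\le K$ and $u\ge0$ on $\Pi$.
\item[(ii)] If $u\le-px^-+m$ on $B_\rho$ and $p>\omega$, then $u=0$ on
$\Pi\cap B_{\rho/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\psi$ for the ball of radius $\rho/2$ about a point
$z_0=(0,y_0)\in B_{\rho/2}$, and put $m'=m+C(K+p)\rho^2$. In (i) the maximum
principle on the half-ball gives $p|x|-u\le m'\psi$, which we evaluate at
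$(x,y_0)$.

In (ii) let $\phi=-px^-+m'\psi$. Then $A\phi\le Au$ off $\Pi$, $\phi\ge u$ on
the sphere, and $J\phi\le-p+Cm'/\rho<0$. A positive maximum of $u-\phi$ would
be attained on $\Pi$, at a point where $u>\phi\ge0$, contradicting $Ju\ge0$.
Hence $u(z_0)\le\phi(z_0)=0$.
\end{proof}

Part (i), with $\rho$ small, shows that \emph{a positive slope is stable}. If
$u\ge p|x|$ on a half-ball and $u_k\to u$ uniformly, with common bounds and a
common $K$, then $u_k\ge p|x|/2$ on a fixed smaller half-ball for large $k$.

\begin{lemma}[Compactness]
\label{lem:compact}
A bounded family of edge solutions in $B_1$, with common bounds and a common
$K$, is locally equicontinuous. If the coefficients and the solutions converge
locally uniformly, the limit is an edge solution.
\end{lemma}

\begin{proof}
Use the coordinate $\tilde x=x^+/\kappa(y)-x^-$. A smooth function of
$(\tilde x,y)$ is a test function with $J=0$, while $J|\tilde x|=2$. Suppose
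such a function touches $u$ strictly from below on $\Pi$. After adding
$\delta|\tilde x|$ and a constant, it touches at a nearby point, which lies off
$\Pi$ because $Ju\le0$. There we may use $Au\le K$, and then let $\delta\to0$.
Thus in these coordinates $u$ is a viscosity supersolution of an extremal
inequality with bounded right-hand side. In the same way it is a subsolution
off $\mathcal N=\Pi\cap\{u=0\}$, and so $u^+$ is a subsolution everywhere.

Lemma~\ref{lem:barrier}(i) with $p=0$ gives $u\ge-C|x|$ locally. For
$z_0\in\mathcal N$, the function $u+C\rho$ is therefore a non-negative
supersolution on $B_\rho(z_0)$. It dominates $u^+$ and equals $C\rho$ at $z_0$.
The weak Harnack inequality, followed by the local maximum principle for $u^+$,
gives $u\le C\rho$ on $B_{\rho/4}(z_0)$. Hence
$|u|\le C\operatorname{dist}(\cdot,\mathcal N)$ locally. Together with the
interior H\"older estimate off $\mathcal N$, this proves equicontinuity.

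The bound on $Au$ passes to the limit by the $W^{2,p}$ estimates. A sharpened
test function violating a condition on $\Pi$ for the limit would touch the
approximating solutions nearby. That is impossible both on and off $\Pi$.
\end{proof}

Rescaling about the origin does not worsen the bounds. So if $|u|\le C|z|^2$
and $\rho_k\to0$, a subsequence of $u(\rho_k\,\cdot)/\rho_k^2$ converges to an
edge solution on $\R^{1+d}$ for $A_0=a_{ij}(0)\partial_{ij}$. We call the limit
a \emph{blow-up} of $u$.

\begin{remark}
\label{rem:poly}
If an edge solution on $\R^{1+d}$ equals $|x|(a+k\cdot y)+cx^2$ on $\{x\le0\}$,
then $k=0$ and $a\le0$. Indeed, if $a+k\cdot y_0>0$, then
$\frac12(a+k\cdot y_0)x^-$ touches it from below at $(0,y_0)$ and has $J>0$.
\end{remark}

\subsection{Quadratic growth}

\begin{lemma}[Dichotomy]
\label{lem:growth}
Let $u$ be an edge solution near the origin with
$\liminf_{z\to0,\,x>0}u/x=0$. Then one of the following holds.
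\begin{enumerate}
\item[(a)] $|u(z)|\le C|z|^2$ near the origin.
\item[(b)] There are $\rho,m>0$ such that every edge solution $\tilde u$ with
the same bounds and the same $K$, and with $|\tilde u-u|\le m$ on $B_\rho$,
vanishes on $\Pi\cap B_{\rho/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose (a) fails. Then there are radii $\rho_k\to0$ at which
$\rho^{-2}\sup_{B_\rho}|u|$ is at least its value at all larger radii and tends
to infinity. Put $M_k=\sup_{B_{\rho_k}}|u|$ and $u_k=u(\rho_k\,\cdot)/M_k$. A
subsequence converges to an edge solution $U$ with
\[
A_0U=0\text{ off }\Pi,\qquad \sup_{B_1}|U|=1,\qquad
\sup_{B_R}|U|\le R^2\quad(R\ge1).
\]
If $U$ did not vanish on $\{x>0\}$, Hopf's lemma would give $U\ge cx$ on
$B_1^+$. Since a positive slope is stable, this contradicts the hypothesis. So
$U=0$ on $\{x\ge0\}$.

On $\{x\le0\}$, reflection and Liouville's theorem make $U$ a polynomial of
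degree at most two that vanishes on $\Pi$. Remark~\ref{rem:poly}, the equation
and the normalisation leave only $U=-x^-$. Thus $u\le-p_kx^-+o(M_k)$ on
$B_{\rho_k}$, where $p_k=M_k/\rho_k$ and $p_k/\rho_k\to\infty$. For large $k$,
Lemma~\ref{lem:barrier}(ii) applies to $u$ and to every $\tilde u$ close enough
to it.
\end{proof}

\subsection{No transversal detachment}

The next lemma excludes the multi-factor counterpart of the transversal
crossing in \cite[Proposition~4.6]{Maeda}.

\begin{lemma}
\label{lem:key}
Let $u$ be an edge solution with $|u|\le C|z|^2$, and suppose that $Au$ has a
limit as $z\to0$ within $\{x<0\}$. Then no blow-up $U$ of $u$ satisfies, for
some $C$ and some $e\in\R^d\setminus\{0\}$,
\begin{equation}
U(x,y)\le Cx^2+(e\cdot y)|x|\qquad\text{whenever }x\le0,\ e\cdot y\le0 .
\label{eq:transversal}
\end{equation}
\end{lemma}

\begin{proof}
Suppose $U$ does. We first show that every blow-up $U_0$ of $U$ vanishes on
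$\Pi$. By \eqref{eq:transversal}, the non-negative function $U(0,\cdot)$
vanishes on a half-space. After a linear change of variables preserving $\Pi$
and its two sides, we may take this half-space to be $\{y_1\le0\}$ and
$A_0=\Delta$. For a suitable constant $c$, the function $h=U-cx^2$ is harmonic
on $\{x<0\}$.

Let $z_s=(0,-se_1)$, where $0<s<\frac12$. On $B_s(z_s)\cap\{x\le0\}$ the
function $h$ is $O(s^2)$ and vanishes on $\Pi$. By reflection,
$|D^2h(z_s)|\le C$ uniformly in $s$.

On the other hand, $h$ is the Poisson integral of
$U(0,\cdot)\mathbf 1_{\{|y|<1\}}$ plus a function that extends harmonically to
$B_1$. Differentiating the Poisson kernel gives
\[
-\partial_{y_1}\partial_xh(z_s)
=O(1)+c_d\int_{|y|<1}U(0,y)\,\frac{y_1+s}{|y+se_1|^{d+3}}\,dy,\qquad c_d>0.
\]
The integrand is non-negative, so Fatou's lemma yields
\[
\int_{|y|<1}U(0,y)\,\frac{y_1}{|y|^{d+3}}\,dy<\infty .
\]
The same integral for $U(\rho\,\cdot)/\rho^2$ over $\{|y|<R\}$ equals the one
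for $U$ over $\{|y|<R\rho\}$. It therefore tends to zero with $\rho$, and
$U_0=0$ on $\Pi$.

Return to the original variables. On $\{x\le0\}$ the function $A_0U_0$ is
constant and $|U_0|\le C|z|^2$, so $U_0$ is a homogeneous quadratic polynomial
there. By Remark~\ref{rem:poly} it is a multiple of $x^2$. But
\eqref{eq:transversal} is invariant under the scaling, so it holds for $U_0$.
This is false when $e\cdot y<0$ and $|x|$ is small.
\end{proof}

\section{The spike}
\label{sec:main}

Write $\Haus^{d-1}$ for Hausdorff measure. When $d=1$, an
$\Haus^{d-1}$-null set is empty.

\begin{theorem}[Perpetual problem]
\label{thm:main}
Under Assumption~\ref{ass:main}, for Lebesgue-almost every $r>r_0$,
\begin{equation}
\Haus^{d-1}\bigl(\cC\cap\overline{\cB}\bigr)=0 .
\label{eq:separate}
\end{equation}
For every such $r$, if $\cB$ is neither empty nor dense in $O$, then $\cD$ has
non-empty interior.
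\end{theorem}

\begin{proof}
Assertion \eqref{eq:separate} is local. Fix a small closed ball, centred on
$\{0\}\times O$, near which Lemma~\ref{lem:value} holds. Consider only those
$y$ for which $(0,y)$ lies in the concentric ball of half the radius. The
reflection $x\mapsto-x$ replaces $(\kappa,\gamma)$ by
$(1/\kappa,\gamma/\kappa)$ and exchanges $p^+$ with $p^-$. It therefore
suffices to treat
\[
E:=\{(y,r):\ y\in\overline{\cB_r},\ p_r^+(y)=0\},
\]
where subscripts indicate the discount rate. Let $u_r$ be given by
\eqref{eq:u}.

\step{Step 1: quadratic growth.}
At a point of $E$, alternative (b) of Lemma~\ref{lem:growth} is excluded
because $y\in\overline{\cB_r}$. So $E$ is the union over $n\ge1$ of the sets
$E_n$ of those $(y,r)\in E$ for which $r\le n$ and
\begin{equation}
|u_r(z)|\le n\,|z-(0,y)|^2\quad\text{on the fixed ball}.
\label{eq:quad}
\end{equation}
For $(y,r)\in E_n$, Lemma~\ref{lem:barrier}(i) applied to
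$w_r=u_r+\gamma x^-$ gives $w_r\ge\frac12\gamma(y)|x|$ on a half-ball
$B^-_{\rho_n}(0,y)$, with $\rho_n$ depending only on $n$. There
$(\Lop-r)v_r=0$, and so $(\Lop-r)u_r=-(\Lop-r)(g+\gamma x^-)$ is continuous up
to $\Pi$.

\step{Step 2: $E$ is covered by Lipschitz graphs.}
Cut $E_n$ into finitely many pieces whose diameter in $y$ is small compared
with $\rho_n$. Let $(y,r)$ and $(y',r')$ lie in one piece, with $r<r'$. Then
$v_r-v_{r'}\ge0$, and on $B^-_{\rho_n/2}(0,y)$
\[
(\Lop-r)(v_r-v_{r'})=-(r'-r)v_{r'}\le-c(r'-r).
\]
Comparison with a paraboloid on interior balls tangent to $\Pi$ gives
\begin{equation}
u_r-u_{r'}\ge c(r'-r)|x|\qquad\text{on }B^-_{\rho_n/8}(0,y).
\label{eq:hopf}
\end{equation}
Evaluate this at $(-s,y)$ and use \eqref{eq:quad} for both points. The result
is
\[
c(r'-r)s\le n\bigl(2s^2+|y-y'|^2\bigr).
\]
Letting $s\downarrow|y-y'|$ gives $r'-r\le C|y-y'|$. The piece is therefore the
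graph $\{(y,R(y)):y\in F\}$ of a Lipschitz function $R$, which we extend to
$\R^d$.

\step{Step 3: $\nabla R=0$ almost everywhere on $F$.}
Almost every point of $F$ is a point of differentiability of $R$ and a density
point of $\overline F$. Move such a point to the origin, put $r=R(0)$, and
suppose that $e:=\nabla R(0)\ne0$. Let $U$ be a blow-up of $u_r$ along
$\rho_k\to0$.

Given $y$ with $e\cdot y<0$, choose $y_k\in F$ with $y_k/\rho_k\to y$. Then
$r_k:=R(y_k)=r+\rho_k\,e\cdot y+o(\rho_k)$ is less than $r$ for large $k$. For
$x<0$, by \eqref{eq:hopf} and by \eqref{eq:quad} at $(y_k,r_k)$,
\[
u_r(\rho_kx,y_k)\le u_{r_k}(\rho_kx,y_k)-c(r-r_k)\rho_k|x|
\le\rho_k^2\bigl(nx^2+c(e\cdot y)|x|+o(1)\bigr).
\]
So $U$ satisfies \eqref{eq:transversal} with the vector $ce$. By Step~1, this
contradicts Lemma~\ref{lem:key}.

\step{Step 4: conclusion.}
By Step~3, $F$ lies in a Borel set $F'$ on which $\nabla R=0$ almost
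everywhere. The coarea formula gives
\[
\int\Haus^{d-1}\bigl(F'\cap R^{-1}(r)\bigr)\,dr=\int_{F'}|\nabla R|\,dy=0 .
\]
There are countably many pieces, so \eqref{eq:separate} follows.

Finally, suppose that $\cB$ and $G:=O\setminus\overline{\cB}$ are both
non-empty. If $G\subset\cC$, then $O\cap\partial G\subset\cC\cap\overline\cB$.
This would be a relatively closed $\Haus^{d-1}$-null set disconnecting $O$,
which is impossible. Hence the open set $G\setminus\cC$ is non-empty, and it is
contained in $\cD$.
\end{proof}

With one factor, \eqref{eq:separate} says that regimes B and C have no common
boundary point. The sign of $(\Lop-r)g$ was not used, and neither was any
monotonicity in the factors. Noise in the factors is essential: with frozen
factors, the model of \cite{Maeda} is a counterexample.

With a finite horizon, the maturity can play the part of the discount rate.

\begin{theorem}[Finite maturity]
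\label{thm:finite}
Under Assumption~\ref{ass:main}, fix any $r\ge0$. For almost every $T>0$, both
conclusions of Theorem~\ref{thm:main} hold for $v(\cdot,T)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Resistance of fluctuating strength}
\label{sec:fluct}

We now take the model of \cite{Maeda} and let only the strength of resistance
vary:
\begin{equation}
dX_t=\nu\,dt+\sigma\,dW^0_t+\beta_L\,d\ell^\lambda_t+\beta_H(Y_t)\,d\ell^0_t,
\qquad dY_t=\varepsilon\,dW^1_t .
\label{eq:canon}
\end{equation}
Here $W^0,W^1$ are independent, $\sigma,\varepsilon>0$,
$\nu=\mu-\frac12\sigma^2$, $\lambda=\log(L/H)<0$ and $\beta_L\in(0,1)$. The
pay-off is $g=He^x$. We assume $r>\max(\mu,0)$ and put $\delta=r-\mu$.

Suppose that the bounded continuation band of the problem without resistance,
called the $L$-band in \cite{Maeda}, contains $H$. Let $V(x)$ be the value
function of regime~C. We use the following facts from
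\cite[Sections~4 and~5]{Maeda}. There is $a<\lambda$ such that $V$ is the
expected reward of the first exit from $(a,0)$. On that interval $V>g$ and $V$
is $r$-harmonic, including the transmission condition at $\lambda$. It fits $g$
smoothly at $a$, and
\[
\kappa_*:=V'(0-)/H\in(0,1).
\]
A constant permeability $\kappa$ gives regime~C if $\kappa\le\kappa_*$ and
regime~B otherwise.

\begin{assumption}
\label{ass:canon}
The $L$-band contains $H$. The permeability $\kappa(y)$ is smooth and takes
values in a compact subset of $(0,1)$, the derivatives $\kappa',\kappa''$ are
bounded, $\kappa'>0$, and $\kappa(0)=\kappa_*$.
\end{assumption}

\subsection{Bounds and monotonicity}

\begin{proposition}
\label{prop:canon}
Under Assumption~\ref{ass:canon}, the model \eqref{eq:canon} satisfies
Assumption~\ref{ass:main} with $O=\R$ and some $r_0<r$. The value $v$ is
non-decreasing in $y$, equals $g$ outside the $L$-band, and satisfies
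\begin{equation}
0\le v(x,y)-V(x)\le C\varepsilon^2e^{\sqrt r\,y/\varepsilon},
\label{eq:apriori}
\end{equation}
with $C$ independent of $\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Well-posedness.} Let $\chi_n$ be smooth and non-decreasing, equal to $0$
on $(-\infty,-1/n]$ and to $1$ on $[1/n,\infty)$. Put
\[
k_n(x,y)=\chi_n(x-\lambda)\log\frac{1+\beta_L}{1-\beta_L}+\chi_n(x)\log\kappa(y),
\qquad s_n(x,y)=\int_0^xe^{-k_n(x',y)}\,dx',
\]
and $s=\lim s_n$. By It\^o--Tanaka, \eqref{eq:canon} is equivalent to an
equation without local time for $(s(X,Y),Y)$. Its coefficients are measurable,
locally uniformly elliptic and of linear growth. In the plane such an equation
is weakly well posed. Moreover, its law is stable under convergence of the
starting point and almost everywhere convergence of coefficients with common
bounds \cite[Exercises~7.3.2--7.3.4]{SV}. This gives
Assumption~\ref{ass:main}(ii). Applied to $s_n$, it also shows that the
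solutions of
\[
dX^n=\bigl(\nu+\tfrac12\sigma^2\partial_xk_n(X^n,Y)\bigr)dt+\sigma\,dW^0
\]
converge in law to $X$, jointly with $Y$.

\emph{Integrability.} An increasing function of $x$ that is smooth at $0$ has
$J\le0$. If it is excessive without resistance, it is therefore excessive for
\eqref{eq:canon}. Applied to the value function without resistance, this gives
$v=g$ outside the $L$-band. Now take $r_0\in(\max(\mu,0),r)$. The increasing
$r_0$-harmonic function of the problem without resistance is at least
$ce^{\alpha_2x}$ for some $\alpha_2>1$ \cite[Section~3]{Maeda}. The maximal
inequality for supermartingales gives Assumption~\ref{ass:main}(iii) for
$1<\bar p<\alpha_2$.

\emph{Monotonicity.} The drift of $X^n$ is Lipschitz in $x$ and non-decreasing
in $y$. By pathwise comparison and passage to the limit, the semigroup of
$(X,Y)$ preserves the continuous functions that are non-decreasing in both
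variables. The values with finitely many exercise dates thus have this
property, and so does $v$.

\emph{The bound.} The exit time of $(a,0)$ gives $v\ge V$. For the upper bound
take
\[
\Phi=V+\frac k2\bigl((h-x^+)^+\bigr)^2+Mh^2,\qquad
h(y)=C_1\varepsilon e^{\sqrt r\,y/(2\varepsilon)},\qquad k=\frac{\delta H}{\sigma^2}.
\]
We have $J\Phi=(\kappa-\kappa_*)H-\kappa kh$. This is non-positive for large
$C_1$, because $\kappa-\kappa_*\le Cy^+$ and $h\ge\frac12C_1\sqrt r\,y^+$. The
transmission condition at $\lambda$ is inherited from $V$. For $x>0$,
\[
(\Lop-r)\Phi\le-\tfrac12\delta H+|\nu|kh+\tfrac14rkh^2-\tfrac12rMh^2 .
\]
For $x<0$ the same bound holds with only the last two terms. Both expressions
are non-positive for large $M$. So $\Phi\ge g$ is $r$-excessive, and
$v\le\Phi$.
\end{proof}

It is convenient to make the noise isotropic. Put
\[
\xi=\frac{\sigma y}{\varepsilon},\qquad
f=\frac{\sigma^2(v-V)}{2\delta H},\qquad
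q=\frac{\sigma^2(\kappa-\kappa_*)}{2\delta},\qquad
A=\Delta+2\alpha\,\partial_x-\hat r,
\]
where $\alpha=\nu/\sigma^2$, $\hat r=2r/\sigma^2$, and $\Delta$ acts on
$(x,\xi)$. Fix $\rho_0\le1$ with $2\rho_0<|\lambda|$, $|\alpha|\rho_0\le1$ and
$\hat r\rho_0^2\le1$. Then $f\ge0$, and Lemma~\ref{lem:value} reads
\begin{equation}
\begin{gathered}
Af=0\ \text{ for }\lambda<x<0,\qquad Af=e^x\mathbf 1_{\{f>0\}}\ \text{ for }x>0,\\
Jf+q\le0\ \text{ on }\Pi,\text{ with equality where }f>0 .
\end{gathered}
\label{eq:normal}
\end{equation}
Let $z_0\in\{x>0\}$ and $\ell\le\rho_0$. The function $f-|z-z_0|^2/8$ is a
subsolution on the part of $B_\ell(z_0)\cap\{x>0\}$ where $f>0$. This gives the
usual non-degeneracy estimate
\begin{equation}
f(z_0)\le\max\Bigl\{\bigl(f(z)-\tfrac18|z-z_0|^2\bigr)^+:\
z\in\partial\bigl(B_\ell(z_0)\cap\{x>0\}\bigr)\Bigr\}.
\label{eq:nondeg}
\end{equation}

\subsection{The order of the regimes}

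\begin{theorem}
\label{thm:diagram}
Under Assumption~\ref{ass:canon}, for every $\varepsilon>0$ there are real
numbers $y_1<y_2\le0$ with
\[
\cC=(-\infty,y_1],\qquad \cD=(y_1,y_2],\qquad \cB=(y_2,\infty).
\]
For $y<y_1$, let $c(y)=\sup\{c\ge0:\ v(\cdot,y)=g\text{ on }[0,c]\}$. Then
$c(y)>0$, and $c(y)=o(y_1-y)$ as $y\uparrow y_1$. In particular, for $y$
slightly below $y_1$ there is a second continuation band strictly above $H$,
and the set of selling prices has at least three components.
\end{theorem}

\begin{proof}
\emph{Both old regimes occur.} If $y\notin\cB$, then $V$ touches $v$ from below
at $(0,y)$. Hence $JV=(\kappa(y)-\kappa_*)H\le0$, so $\cB\supset(0,\infty)$.

By \eqref{eq:apriori}, the function \eqref{eq:u} satisfies
$u\le-(\kappa_*-\kappa(y))Hx^-+Cx^2+o(1)$ near $\Pi$ as $y\to-\infty$.
Lemma~\ref{lem:barrier}(ii) gives $w(0,y)=0$ for all sufficiently negative $y$.
Then \eqref{eq:nondeg} and \eqref{eq:apriori} give $w(x,y)=0$ for $x>0$ and
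sufficiently negative $y$, so $\cC\ne\emptyset$.

Now $p^->0$ everywhere because $v\ge V$, and both $w(0,\cdot)$ and $p^+$ are
non-decreasing. The three sets thus have the stated form, with $y_1\le y_2\le0$.

\emph{The spike is not empty.} Suppose $y_1=y_2$. Lemma~\ref{lem:growth} gives
$|u|\le C|z-(0,y_2)|^2$. For $x\le0$ and $y\le y_2$, monotonicity of $w$ gives
\[
u(x,y)\le u(x,y_2)+H\bigl(\kappa(y)-\kappa(y_2)\bigr)|x| .
\]
Every blow-up at $(0,y_2)$ therefore satisfies \eqref{eq:transversal} with
$e=H\kappa'(y_2)>0$. This contradicts Lemma~\ref{lem:key}.

\emph{The second band.} We use the following case of \cite[Theorem~B]{SU}. Let
$U\ge0$ solve $\Delta U=\mathbf 1_{\{U>0\}}$ in $\{x>0\}$, vanish on $\Pi$, and
grow at most quadratically. If $U\not\equiv0$, then $U=\frac12x^2+kx$ or
$U=\frac12((x-k)^+)^2$ for some $k\ge0$.

Let $y_0\le y_1$, and suppose that the corresponding point $z_0\in\Pi$ lies in
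the closure of $\{f>0,\ x>0\}$. Since $y_0<y_2$, the function $f$ vanishes on
$\Pi$ near $z_0$. We claim that $f\le C|z-z_0|^2$ for $x>0$. Otherwise we
normalise on half-discs as in Lemma~\ref{lem:growth}, with compactness supplied
by the boundary $W^{2,p}$ estimate. The limit is positive and harmonic, which
contradicts $p^+(y_0)=0$.

The blow-ups of $f$ on $\{x>0\}$ are thus of the type just described. They are
$O(|z|^2)$, and by \eqref{eq:nondeg} they do not vanish near the origin. So
they all equal $\frac12x^2$, that is,
\begin{equation}
f=\tfrac12x^2+o(|z-z_0|^2)\qquad\text{for }x>0 .
\label{eq:cone}
\end{equation}
This applies to $y_0=y_1$, since $p^+>0$ on $(y_1,y_2]$. For every $M$, it
makes $w$ positive near the vertex of the cone $\{|y-y_1|\le Mx\}$. Hence
$c(y)=o(y_1-y)$.

Suppose it applied to some $y_0<y_1$. By \eqref{eq:cone} and monotonicity,
$w>0$ on a rectangle $(0,\bar x)\times(y_0,y_2)$. There $w$ is smooth up to
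$\Pi$, and $w_y\ge0$ solves $(\Lop-r)w_y=0$ with zero values on $\Pi$. It is
not identically zero, because $p^+=w_x(0+,\cdot)$ is not constant. Hopf's lemma
then makes $p^+$ strictly increasing on $(y_0,y_2)$, whereas $p^+=0$ on
$(y_0,y_1]$. Therefore $c(y)>0$ for all $y<y_1$.

The last assertion follows because $v=g$ outside the $L$-band and $v>g$ on
$(a,0)$.
\end{proof}

The second band contains no support level, and $(\Lop-r)g<0$ throughout it.
With constant coefficients such a band is impossible.

\subsection{A slow factor}

\begin{theorem}[Length of the spike]
\label{thm:slow}
Under Assumption~\ref{ass:canon},
\[
\boxed{\ \lim_{\varepsilon\downarrow0}\ \varepsilon\log(y_2-y_1)
=-\frac{2\pi\,(r-\mu)\,\kappa_*^2}{\sigma\,\kappa'(0)}\ }
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The support level enters the constant only through $\kappa_*$. If $b(y)$ is the
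selling price of the frozen problem, the transversality computation in
\cite[Appendix~A]{Maeda} gives $b'(0+)=H\sigma^2\kappa'(0)/(2\delta\kappa_*)$.
The limit therefore equals $-\pi\kappa_*\sigma H/b'(0+)$. The speed at which
the frozen threshold leaves resistance determines the size of the regime that
the frozen problem misses.

\section{Conclusion}
\label{sec:concl}

In smooth non-degenerate factor models, for almost every discount rate or
maturity, regimes B and C meet only in an $\Haus^{d-1}$-null set. Where the
holder passes from selling at resistance to holding through it, there is an
intermediate regime in which $H$ is an isolated selling price. When only the
strength of resistance fluctuates, this regime occupies an interval whose
length we have computed to exponential order, and a second continuation band
lies next to it.

\paragraph{Role reversal.}
The push at $H$ is downward throughout. Nevertheless, a holder who is just
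above $H$ in regime~D keeps the asset and treats $H$ as a stop-loss. Observing
such orders at a broken resistance level is therefore not, by itself, evidence
that the dynamics at the level have changed.

\paragraph{Band rules.}
Whenever $\cD$ is non-empty, the stopping region is not the complement of one
factor-dependent price band. In the model of Section~\ref{sec:fluct},
$y_2-y_1$ is smaller than every power of $\varepsilon$. No expansion of the
boundaries in powers of $\varepsilon$ can distinguish the two points.

\paragraph{Extensions.}
We do not know whether the exceptional rates and maturities in
Theorems~\ref{thm:main} and~\ref{thm:finite} occur for the linear pay-off. We
have not counted the components of the stopping region exactly. The rate in
Theorem~\ref{thm:slow} is proved only for \eqref{eq:canon}; its analogue for
correlated stochastic volatility is open.

\appendix

\section{Two proofs}
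\label{app:proofs}

\subsection{Finite maturity}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We work near $\{0\}\times O$, with $T$ in a compact subset of $(0,\infty)$. We
use the parabolic local maximum principle and weak Harnack inequality
\cite{Wang}.

\step{Step 1: $v$ is locally Lipschitz in $T$.}
Let $D_h(z,T)=(v(z,T)-v(z,T-h))/h\ge0$. Where $D_h>0$ we have $v(z,T)>g(z)$, so
$e^{-rt}D_h(Z_t,T-t)$ is locally a submartingale there. In the coordinates
$(\tilde x,y)$ of Lemma~\ref{lem:compact} the state has no local-time term, by
\eqref{eq:ito}. Hence $D_h$ is a viscosity subsolution of a homogeneous
parabolic extremal inequality across $\Pi$. Its integral over a cylinder is
bounded uniformly in $h$, because the integral in $T$ telescopes. The local
maximum principle now bounds $D_h$ uniformly.

\step{Step 2: the time slices are edge solutions.}
Off $\Pi$ the parabolic obstacle problem reads
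\[
(\Lop-r)v=\partial_Tv+\mathbf 1_{\{v=g\}}(\Lop-r)g .
\]
So $(\Lop-r)v(\cdot,T)$ is uniformly bounded, first for almost every $T$ and
then, by continuity, for all $T$.

Suppose a sharpened test function $\phi$ with $J\phi>0$ touches $v(\cdot,T_0)$
from below. For large $M$, the function $v-\phi+M(T-T_0)^2$ has a nearby local
minimum. At that point $2M|T-T_0|$ is at most the Lipschitz constant of Step~1.
Since $(\Lop-r)\phi$ is as large as we wish, It\^o's formula contradicts the
supermartingale property. Maxima at points where $v>g$ are treated in the same
way. Thus $u_T=v(\cdot,T)-g-\gamma x^-$ is an edge solution.

\step{Step 3: Lipschitz graphs.}
Define $E$ and $E_n$ as in the proof of Theorem~\ref{thm:main}, with $T$ in
place of $r$. For $(y,T)\in E_n$ we again have \eqref{eq:quad} and a positive
slope of the premium on the side $x<0$. A positive slope is stable, so $v>g$ on
the part $\{x<0\}$ of a neighbourhood of $(0,y,T)$.

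At continuation points off the skew levels, $\partial_Tv\ge0$ solves the linear
parabolic equation. Suppose it vanished at such a point $(z,T')$. By the strong
maximum principle it would vanish at all continuation points $(z,T'')$ with
$T''<T'$. This gives $v(z,T')=g(z)$, a contradiction. So $\partial_Tv>0$, and
Hopf's lemma gives $\partial_Tv\ge c|x|$ for $x<0$ near $(0,y,T)$.

This is \eqref{eq:hopf} with $-T$ in place of $r$. Countably many such
neighbourhoods cover $E_n$. As before, $E$ is a countable union of Lipschitz
graphs $\{(y,R(y)):y\in F\}$.

\step{Step 4: the time derivative vanishes.}
Let $y_0\in F$ be a density point of $\overline F$ with $\nabla R(y_0)\ne0$,
and let $T_0=R(y_0)$. The closed set $G=\{y\in\overline F:R(y)\ge T_0\}$ has
density $\frac12$ at $y_0$. For $y\in G$ and $T\le T_0$ we have
$v(0,y,T)=g(0,y)$, and so $D_h(0,y,T)=0$.

Put $Q_\rho=B_\rho(0,y_0)\times(T_0-\rho^2,T_0]$ and $m=\sup_{Q_\rho}D_h$. For
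small $\rho$, the non-negative supersolution $m-D_h$ equals $m$ on a fixed
fraction of $Q_\rho\cap\{x=0\}$. On $\{x<0\}$ the operator $\partial_T-\Lop$
has smooth coefficients, so its Poisson kernel on the flat boundary has a
scale-invariant lower bound. Hence $m-D_h\ge cm$ on a cylinder of size
comparable to $\rho$ inside $Q_\rho\cap\{x<0,\ T<T_0-\rho^2/2\}$. The weak
Harnack inequality then gives
\[
\sup_{Q_{\rho/4}}D_h\le(1-c')\sup_{Q_\rho}D_h,
\]
with $c'>0$ independent of $h$ and of small $\rho$. Consequently
$\partial_Tv(z,T_0)\to0$ as $z\to(0,y_0)$ within $\{x<0\}$.

So $(\Lop-r)u_{T_0}$ has a limit there, and Lemma~\ref{lem:key} applies.
Steps~3 and~4 of the proof of Theorem~\ref{thm:main}, with
$e=-\nabla R(y_0)$, finish the argument.
\end{proof}

\subsection{The length of the spike}

We use the variables of \eqref{eq:normal} and write $f_0(\xi)=f(0,\xi)$.
Constants in this subsection do not depend on $\varepsilon$. We first record how
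the flux arriving from below determines the premium at the level.

\begin{lemma}
\label{lem:film}
Let $l(\xi)$ be affine, $\hat f=f-l\,x^-$, and $B=B_\ell(0,\xi_0)$ with
$\ell\le\rho_0$. Suppose that $|\hat f|\le m$ on $B$, that
$|A\hat f|\le m/\ell^2$ on $B\cap\{x<0\}$, and that $p^2\le m\le c\ell^2$,
where $m>0$ and $c$ is a small constant.
\begin{enumerate}
\item[(i)] If $q+l\le\kappa p$ on $B\cap\Pi$, then
$\sqrt{2f_0(\xi_0)}\le(p+Cm/\ell)^+$.
\item[(ii)] If $q+l\ge\kappa p$ on $B\cap\Pi$, then
$\sqrt{2f_0(\xi_0)}\ge p-Cm/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J\hat f+q+l\le0$, with equality where $f_0>0$. Take $\psi$ from
\eqref{eq:psi} for the ball $B$, and put $\omega=\sqrt m/\ell$. For $p'\ge0$
and $k>0$ let
\[
F=\frac{\bigl((p'-kx^+)^+\bigr)^2}{2k},\qquad\text{so that}\qquad JF=-\kappa p'.
\]
Below, $C_1$ and then $C_2$ are chosen large, and then $c$ small.

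For (i) take $p'=(p+C_1m/\ell)^+$, $k=1-C_2\omega$ and $\phi=F+m\psi$. Then
$\phi\ge\hat f$ on the sphere and $J\phi+q+l<0$. For $x<0$ we have
$A\phi\le-m/\ell^2\le A\hat f$. Where $x>0$ and $\hat f>\phi$, we have
$A\phi\le k+2|\alpha|p'\le1\le A\hat f$. As in Lemma~\ref{lem:barrier}(ii), it
follows that $\hat f\le\phi$. Hence $2f_0(\xi_0)\le p'^2/k$.

For (ii) take $p'=p-C_1m/\ell$, which we may assume positive, $k=1+C_2\omega$
and $\phi=F-2m\psi$. Since $F\le m/2$, we have $\phi\le\hat f$ on the sphere
and $A\phi\ge m/\ell^2\ge A\hat f$ for $x<0$. Where $x>0$ and $\phi>\hat f$, we
have $x<p'/k\le\omega$, so $A\phi\ge k-C\omega\ge e^x\ge A\hat f$. Also
$J\phi+q+l>0$. Hence $\hat f\ge\phi$, and $2f_0(\xi_0)\ge p'^2/k$.

In both cases the claim follows because $\omega p'\le2m/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Put
\[
\theta_0:=\frac{\sigma\kappa'(0)\,\varepsilon}{2\delta\kappa_*}.
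\]
On bounded sets of $\xi$ we have $q'=\kappa_*\theta_0+O(\theta_0^2)$ and
$\kappa=\kappa_*+O(\theta_0)$. By \eqref{eq:apriori}, also $f\le C\theta_0^2$
there. Apply Lemma~\ref{lem:film}(i) with $l=0$, $\xi_0=-2\rho_0$,
$\ell=\rho_0$, $m=C\theta_0^2$ and $p=-c\theta_0$. It gives $f_0(-2\rho_0)=0$
for small $\varepsilon$, so $y_2=O(\varepsilon)$.

We move the origin of $\xi$ to $\sigma y_2/\varepsilon$, which preserves these
estimates. Now $f_0$ is non-decreasing, and $f_0(\xi)>0$ exactly when $\xi>0$.
Define the effective slope at scale $\rho$ by
\begin{equation}
\theta(\rho):=\theta_0+\frac2{\pi\kappa_*}\int_\rho^{\rho_0}\frac{f_0(s)}{s^3}\,ds,
\qquad 0<\rho\le\rho_0 .
\label{eq:theta}
\end{equation}
It increases as $\rho$ decreases. Consider the property
\begin{equation}
f_0(s)\le N\,\theta(s)^2s^2\quad\text{for }\rho\le s\le\rho_0 .
\tag{$\mathrm P_\rho$}
\end{equation}
Fix $N\ge1$, independent of $\varepsilon$, so that it holds for
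$\rho=\rho_0/32$. Fix also $\eta\in(0,\frac1{100})$ and
$\bar\theta=c_0\eta^2$, where $c_0$ is a small constant. The implied constants
below do not depend on $\eta$.

\step{Step 1: expansion at one scale.}
Assume $(\mathrm P_\rho)$ for some $\rho\le\rho_0/8$ with
$\theta:=\theta(\rho)\le\bar\theta$. We claim that on $B_{\rho/2}$
\begin{equation}
f=l(\xi)\,x^-+O(\theta^2\rho^2),\qquad
l(\xi)=l_0+\kappa_*(\theta-\theta_0)\xi,\qquad l_0=O(\theta^2).
\label{eq:expand}
\end{equation}
By $(\mathrm P_\rho)$ and monotonicity, $f_0(s)\le C\theta^2(s^2+\rho^2)$ for
$|s|\le2\rho_0$. For $x>0$ the claim follows from \eqref{eq:nondeg} with
$\ell=\rho_0$, since $\theta$ is small.

For $x<0$, compare $f-C\theta^2(\xi^2+\rho^2)$ with $C\theta^2\psi$ on
half-discs of radius $\rho_0$. This gives $f\le C\theta^2(|z|+\rho)$ on
$B^-_{\rho_0}$. The function $\tilde f=e^{\alpha x}f$ solves
$\Delta\tilde f=(\alpha^2+\hat r)\tilde f$, and differs from $f$ by
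$O(\theta^2\rho^2)$ on $B^-_\rho$. Write $\tilde f=P+\mathcal R$, where $P$ is
the Poisson integral of $f_0\mathbf 1_{[0,\rho_0]}$.

The odd extension of $\mathcal R$ is $O(\theta^2)$ on $B_{\rho_0}$ and has
Laplacian $O(\theta^2(|z|+\rho))$. The Newtonian potential of the part of this
source in $B_{2\rho}$ has gradient $O(\theta^2\rho^2)$. The potential of the
remaining part, and the harmonic remainder, have first and second derivatives
$O(\theta^2)$ on $B_\rho$. All three are odd in $x$. Hence
$\mathcal R=c_1x+O(\theta^2\rho^2)$ on $B_\rho$, with $c_1=O(\theta^2)$.

In $P$, the data on $[0,\rho]$ contribute at most
$f_0(\rho)=O(\theta^2\rho^2)$. For $s\ge\rho$ and $|z|\le\rho/2$, the kernel is
\[
\frac{|x|}{\pi\bigl(x^2+(s-\xi)^2\bigr)}
=\frac{|x|}\pi\Bigl(\frac1{s^2}+\frac{2\xi}{s^3}+O\Bigl(\frac{\rho^2}{s^4}\Bigr)\Bigr).
\]
Integrating against $f_0$ and using $(\mathrm P_\rho)$ and \eqref{eq:theta}
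proves \eqref{eq:expand}.

Moreover $\theta-\theta_0\le C\theta^2\log(\rho_0/\rho)$. So $l=O(\theta^2)$
and $A(f-l\,x^-)=O(\theta^2)$ on $B^-_{\rho/2}$. Finally, for a number $Q$
depending on $\rho$,
\begin{equation}
q+l=\kappa_*(Q+\theta\xi)+O(\theta^2\rho)\qquad\text{for }|\xi|\le\rho/2 .
\label{eq:flux}
\end{equation}

\step{Step 2: the next scale.}
Apply Lemma~\ref{lem:film} with $\ell=\eta\rho$ and $m=C\theta^2\rho^2$. By the
choice of $\bar\theta$, its error term is at most $\eta\theta\rho$. For
$|\xi_0|\le\rho/4$ and $|p|\le\theta\rho$, we obtain from \eqref{eq:flux}
\begin{align*}
Q+\theta\xi_0\ge p+2\eta\theta\rho\ &\Longrightarrow\
\sqrt{2f_0(\xi_0)}\ge p-\eta\theta\rho,\\
Q+\theta\xi_0\le p-2\eta\theta\rho\ &\Longrightarrow\
\sqrt{2f_0(\xi_0)}\le(p+\eta\theta\rho)^+ .
\end{align*}
Since $f_0(0)=0$, the first line with $p=2\eta\theta\rho$ gives
$Q<4\eta\theta\rho$. Since $f_0(\eta\rho)>0$, the second with
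$p=-\eta\theta\rho$ gives $Q>-4\eta\theta\rho$. Using both lines at
$\xi_0=\rho/4$,
\begin{equation}
\Bigl|\sqrt{2f_0(\rho/4)}-\theta(\rho)\,\rho/4\Bigr|\le7\eta\,\theta(\rho)\,\rho .
\label{eq:next}
\end{equation}
In particular $f_0(\rho/4)\le\theta(\rho/4)^2(\rho/4)^2$. The same applies at
every scale in $[\rho,\rho_0/8]$, so $(\mathrm P_{\rho/4})$ holds. By
induction, $(\mathrm P_\rho)$ and \eqref{eq:expand}--\eqref{eq:next} hold for
all $\rho\le\rho_0/8$ with $\theta(\rho)\le\bar\theta$.

\step{Step 3: the differential equation.}
Let $s\le\rho_0/32$ and $\theta(s)\le\bar\theta$. By $(\mathrm P_s)$, we have
$\theta(s)-\theta(4s)\le C\theta(s)^2$. Therefore \eqref{eq:theta} and
\eqref{eq:next} give
\[
\frac{d}{d\log s}\,\frac1{\theta(s)}
=\frac{2f_0(s)}{\pi\kappa_*\theta(s)^2s^2}=\frac{1+O(\eta)}{\pi\kappa_*}.
\]
Also $\theta(\rho_0/32)=\theta_0+O(\theta_0^2)$. For small $\eta$ and then
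small $\varepsilon$, the function $\theta$ thus reaches $\bar\theta$ at a
radius $\rho_*>0$, and
\begin{equation}
\log\frac1{\rho_*}=\bigl(1+O(\eta)\bigr)\frac{\pi\kappa_*}{\theta_0}.
\label{eq:rhostar}
\end{equation}
Let $\Lambda=\sigma(y_2-y_1)/\varepsilon$ be the length of the spike in the
variable $\xi$. We show that, for fixed $\eta$, it is comparable to $\rho_*$.

\step{Step 4: $\Lambda\le\rho_*/4$.}
By \eqref{eq:expand}, $f\le C\bar\theta^2\rho_*^2$ on $B^+_{\rho_*/2}$, and
$f_0=0$ for $\xi\le0$. Estimate \eqref{eq:nondeg} with $\ell=\rho_*/8$ gives
$f=0$ for $x>0$ near $(0,-\rho_*/4)$. That point therefore belongs to $\cC$.

\step{Step 5: $\liminf_{\varepsilon\to0}\Lambda/\rho_*>0$.}
Suppose that $\Lambda/\rho_*\to0$ along a sequence. By \eqref{eq:normal}, the
functions
\[
u_\varepsilon(z)=\rho_*^{-2}\,(f+q\,x^-)(\rho_*z)
\]
are edge solutions in $B_{1/2}$, with common bounds and a common $K$. They are
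uniformly bounded, by \eqref{eq:expand}, \eqref{eq:flux} and the bound on $Q$.
A subsequence converges to an edge solution $u$ for the Laplacian. The limit is
harmonic for $x<0$, because $A(q\,x^-)=O(\theta_0)$. It is non-decreasing in
$\xi$, because $f$ and $q$ are. By \eqref{eq:next},
$u(0,0)=0<u(0,\frac14)$. So $u_\xi$ is positive and harmonic for $x<0$, and
Hopf's lemma gives $u_\xi\ge c|x|$ there, near the origin.

We claim that $\liminf_{z\to0,\,x>0}u/x>0$. If not, Lemma~\ref{lem:growth}
applies. Alternative (b) is impossible, since $u_\varepsilon(0,\xi)>0$ for all
$\xi>0$. Alternative (a) gives
\[
u(x,\xi)\le u(x,0)+c\,\xi|x|\le Cx^2+c\,\xi|x|
\]
for small $x,\xi\le0$, which contradicts Lemma~\ref{lem:key}.

A positive slope is stable, so $u_\varepsilon\ge cx$ on a fixed half-disc
$B^+_{\rho_1}$ far enough along the subsequence. Then
$\Lambda\ge\rho_1\rho_*$, a contradiction.

\step{Step 6: conclusion.}
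For fixed $\eta$, Steps~4 and~5 show that
$\log(y_2-y_1)-\log\rho_*-\log\varepsilon$ stays bounded. By
\eqref{eq:rhostar}, every limit point of $\varepsilon\log(y_2-y_1)$ equals
\[
-\bigl(1+O(\eta)\bigr)\frac{\pi\kappa_*\varepsilon}{\theta_0}
=-\bigl(1+O(\eta)\bigr)\frac{2\pi\delta\kappa_*^2}{\sigma\kappa'(0)} .
\]
Let $\eta\downarrow0$.
\end{proof}

\end{document}
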